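# A Fourth-Root Law for Finite-Sum Bilinear Games with Uncorrelated Noise

Claude

*Autonomous unpublished manuscript*

### Abstract

We consider unconstrained bilinear games that are averages of $n$ components, where each component coupling matrix has norm at most $\kappa$ times the smallest singular value of their mean. Variance-reduced extragradient solves such games with $\tilde O(n+\sqrt n\,\kappa)$ component gradients. We show that $\tilde O(n+n^{1/4}\kappa)$ suffice whenever the gradient noise at the equilibrium is uncorrelated with the coupling matrix, as it is under interpolation. The hidden factors are logarithmic in $n$, $\kappa$, the dimension and the inverse accuracy. For $\kappa\gtrsim n^{3/4}$ we prove a lower bound that matches up to logarithms. It holds for all randomized algorithms, on interpolating games of quasi-polynomial dimension, at accuracy of order $\kappa^{-1/2}$. Without the noise condition, the square root is necessary.

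## 1 INTRODUCTION

Bilinear games are the basic model for the rotational dynamics of minimax optimization. When the objective is an average over data, the problem reads

$$\min_{x\in\mathbb R^d}\max_{y\in\mathbb R^d}\ \frac1n\sum_{i=1}^n\Big[x^\top B_iy+x^\top g_i^x+(g_i^y)^\top y\Big],\tag{1}$$

with nonsingular mean coupling matrix $B=\frac1n\sum_iB_i$. Let $\kappa$ be an upper bound on $\max_i\|B_i\|/\sigma_{\min}(B)$.

Li et al. [2022] studied whether acceleration survives when the coupling matrix is sampled. They showed that same-sample stochastic extragradient (SEG) with restarted averaging attains the accelerated full-batch rate under interpolation, provided the coupling noise is small. For large noise, the best bound we know of comes from variance reduction and is $\tilde O(n+\sqrt n\,\kappa)$ [Lu and Yang, 2021]. Under interpolation, (1) also reduces to least squares, where accelerated methods give the same bound [Allen-Zhu, 2017].

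Li et al. assume that the noise at the equilibrium is independent of the coupling matrix, which keeps SEG centered at the right point. We show that a weak consequence of this assumption changes the complexity of the problem.

**Main contributions.**

(i) If the equilibrium noise is uncorrelated with the coupling matrix, then $\tilde O(n+n^{1/4}\kappa)$ queries suffice [Theorem 3.1]. The method damps only one player and stores a constant number of vectors.

(ii) For $\kappa\gtrsim n^{3/4}$, every randomized algorithm needs $\tilde\Omega(n^{1/4}\kappa)$ queries to reach accuracy of order $\kappa^{-1/2}$, already on interpolating games of dimension $e^{O(\log^2\kappa)}$ [Theorem 3.2]. Thus interpolation does not restore the full-batch rate $\tilde O(\kappa)$, and the loss is $n^{1/4}$ up to logarithms.

(iii) The condition in (i) cannot be dropped. Without it, for $\kappa\gtrsim\sqrt n$, the same accuracy requires $\tilde\Omega(\sqrt n\,\kappa)$ queries [Theorem 3.3].

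### 1.1 Related Work

**Bilinear games and restarting.** Full-batch acceleration is available through momentum [Azizian et al., 2020] or restarted averaging [Li et al., 2022; Applegate et al., 2023]. Vaswani et al. [2019] analyzed SEG under interpolation. Our outer loop combines restarted averaging with inexact proximal steps, in the spirit of Lin et al. [2015].

**Variance reduction.** Square-root dependence on $n$ is standard for saddle-point problems [Palaniappan and Bach, 2016; Alacaoglu and Malitsky, 2022]. It is optimal for linear-span methods under mean-square smoothness in several settings [Han et al., 2021; Lu and Yang, 2021; Zhou, 2026]. Those lower bounds do not impose our noise condition together with individually bounded components. Our inner loop uses the estimator of Johnson and Zhang [2013]. Its damping term is a one-player, variance-only relative of consensus optimization [Mescheder et al., 2017]. Second-moment matrix recursions are familiar from least squares [Défossez and Bach, 2015].

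**Lower bounds for unrestricted algorithms.** We use Gaussian conditioning as in Braverman et al. [2020], and hidden rotations as in Chewi et al. [2024], Dereziński et al. [2026] and Shamir [2026]. These works treat a single matrix. Hiding a signal across many components has been used for nonconvex finite sums; see the discussion in Peng et al. [2026]. To treat many noncommuting matrices we pass to the Fock-space model of Voiculescu [1991], using an inequality of Haagerup type [Haagerup, 1979; Biane and Speicher, 1998]. The detection threshold for rectangular spiked matrices [Benaych-Georges and Nadakuditi, 2012] guided the scaling of our hard instance.

**Organization.** §2 gives the assumptions, §3 the algorithm and results, and §4 concludes. Proofs are in §A and §B.

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. $\Pi_V$ and $\Pi_V^\perp$ project onto a subspace $V$ and its orthogonal complement. We write $z=(x,y)$, and $z^*$ is the equilibrium. Random indices are uniform on $\{1,\dots,n\}$. The symbols $\tilde O,\tilde\Omega$ hide powers of logarithms of $n,\kappa,d,1/\epsilon$.

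## 2 SETUP FOR MAIN RESULTS

A query $(i,x,y)$ returns $r_i(y)=B_iy+g_i^x$ and $r_i'(x)=B_i^\top x+g_i^y$. Products with $B_i$ and $B_i^\top$ are differences of two answers. An algorithm may be any measurable randomized adaptive rule. Put $\Delta_i=B_i-B$.

**Assumption 2.1 (Coupling).** For known positive $\mu$, $L$ and $\sigma_B\le R$,

$$\mu\le\sigma_{\min}(B),\qquad\|B\|\le L,\qquad\max_i\|\Delta_i\|\le R,\qquad\max\big(\|\mathbb E\Delta_i^\top\Delta_i\|,\|\mathbb E\Delta_i\Delta_i^\top\|\big)\le\sigma_B^2 .$$

**Assumption 2.2 (Uncorrelated noise).** $\ \mathbb E[B_i^\top r_i(y^*)]=0$ and $\mathbb E[B_ir_i'(x^*)]=0$.

Assumption 2.2 holds if $B_i$ is independent of $(r_i(y^*),r_i'(x^*))$. In particular it holds under *interpolation*, meaning that all these gradients vanish.

Let $\mathcal G(n,\kappa)$ be the class of games with $\sigma_{\min}(B)\ge1$ and $\max_i\|B_i\|\le\kappa$. They satisfy Assumption 2.1 with $\mu=1$, $L=\sigma_B=\kappa$ and $R=2\kappa$.

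## 3 DAMPED SEG WITH AVERAGING AND RESTARTING

We describe how to find $y^*$. Running the same method on the data $(B_i^\top,g_i^y)$ finds $x^*$.

Introduce an auxiliary player $u$, write $w=(u,y)$, and let $F_i(w)=(-r_i(y),B_i^\top u)$. Given an anchor $w'=(0,y')$, define

$$\Gamma_{ij}(w)=\lambda(w-w')+\eta F_j\big(w-\eta F_i(w)\big)+\frac\gamma2\Big(0,\ (B_i-B_j)^\top\big(r_i(y)-r_j(y)\big)\Big).\tag{2}$$

The middle term is an extragradient step. The last term reuses the samples to damp $y$, but not $u$. Let $\Gamma=\mathbb E\Gamma_{ij}$ for independent $i,j$. With $F=\mathbb EF_i$ and $r=\mathbb Er_i$,

$$\Gamma(w)=\lambda(w-w')+\eta F\big(w-\eta F(w)\big)+\gamma\big(0,\ \mathbb EB_i^\top(r_i(y)-r(y))\big),$$

so evaluating $\Gamma$ costs $O(n)$ queries. Set $c_0=10^{-4}$ and

$$\lambda=\frac{c_0}n,\qquad\gamma=\frac{c_0}{R^2},\qquad\eta=\frac{c_0}{L+n^{1/4}\sqrt{\sigma_BR}},$$

$$N=\frac{15}\lambda,\qquad m=\Big\lceil8+\frac{8\lambda}{\eta\mu}\Big\rceil,\qquad S=\Big\lceil\log_2\frac{256m^4}{\sqrt\lambda}\Big\rceil .$$

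> **Algorithm 1** Damped SEG with restarted averaging
>
> **One restart cycle, from $y_0$:**
> 1. Set $y_1=\mathsf{Step}(y_0)$, and $y_{k+1}=2\,\mathsf{Step}(y_k)-y_{k-1}$ for $1\le k\le m-2$.
> 2. Restart from $\frac1m\sum_{k=0}^{m-1}y_k$.
>
> **$\mathsf{Step}(y')$:** Set $\tilde w=w'=(0,y')$. Repeat the following $S$ times, then return the $y$-block of $\tilde w$.
> 1. Compute $\Gamma(\tilde w)$ and set $w_0=\tilde w$.
> 2. For $0\le t<N$, draw fresh $i,j$ and set $w_{t+1}=w_t-\Gamma_{ij}(w_t)+\Gamma_{ij}(\tilde w)-\Gamma(\tilde w)$.
> 3. Replace $\tilde w$ by a uniformly random one of $w_0,\dots,w_{N-1}$.

**Theorem 3.1 (Upper bound).** *Let Assumptions 2.1 and 2.2 hold, and put*

$$\mathcal N=n+\frac{L+n^{1/4}\sqrt{\sigma_BR}}{\mu}.$$

*Each restart cycle uses $O(\mathcal N\log\mathcal N)$ queries. After $s$ cycles for each player, the output satisfies*

$$\mathbb E\|\hat z-z^*\|^2\le\sqrt d\;4^{-s}\,\|z_0-z^*\|^2 .$$

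*In particular, for games in $\mathcal G(n,\kappa)$ satisfying Assumption 2.2, relative root-mean-square error $\epsilon<1$ is reached with*

$$O\big((n+n^{1/4}\kappa)\log(2n\kappa)\log(2d/\epsilon)\big)$$

*queries.*

The proof is in §A. One may always take $R\le\sqrt n\,\sigma_B$, so up to logarithms the bound is never worse than $n+(L+\sqrt n\,\sigma_B)/\mu$.

The exponent has a short explanation. Noise passes from $y$ to $u$ and from $u$ to $y$. A mean-square analysis must control each passage separately, which forces $\eta^2\sigma_B^2\lesssim1/n$. If we track the Frobenius norm of the second-moment matrix instead, only the product of the two gains matters. The damping controls one of them, leaving the condition $\eta^4\sigma_B^2R^2\lesssim1/n$. Changing norms costs a factor $\sqrt d$, which linear convergence turns into a logarithm.

**Theorem 3.2 (Lower bound, interpolation setting).** *There are absolute constants $c,C>0$ with the following property. Let $n\ge2$ and $\kappa\ge Cn^{3/4}$. There is $d\le\exp(C\log^2\kappa)$ such that, for every randomized algorithm making at most*

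$$c\,n^{1/4}\kappa/\log^2\kappa$$

*queries, some interpolating game in $\mathcal G(n,\kappa)$ of dimension $d$, with $\|z^*\|=1$, gives $\|\hat z-z^*\|\ge c\,\kappa^{-1/2}$ with probability at least $0.9$.*

The proof is in §B.1–§B.6. It makes no assumption on the memory, the sampling rule or the location of the iterates.

The term $n$ is also necessary under Assumption 2.2. Take $d=1$, all $B_i=1$, and all intercepts zero except for one hidden $g_i^x=\pm n$. This term dominates when $\kappa\lesssim n^{3/4}$. Games can be enlarged by appending an identity block. Hence, in the dimensions and accuracies of Theorem 3.2 and beyond, the complexity of $\mathcal G(n,\kappa)$ under Assumption 2.2 is $\tilde\Theta(n+n^{1/4}\kappa)$.

**Theorem 3.3 (Lower bound, correlated noise).** *There are absolute constants $c,C>0$ with the following property. Let $n\ge2$ and $\kappa\ge C\sqrt n$. For every randomized algorithm making at most $c\sqrt n\,\kappa/\log\kappa$ queries, some game in $\mathcal G(n,\kappa)$ of dimension at most $\kappa^C$, with $\|z^*\|\le2$, gives $\|\hat z-z^*\|\ge c\,\kappa^{-1/2}$ with probability at least $0.9$.*

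The proof is in §B.7.

## 4 CONCLUSIONS

For nonsingular finite-sum bilinear games with bounded components, the optimal coefficient of $\kappa$ is, up to logarithms, $n^{1/4}$ under uncorrelated noise and $n^{1/2}$ in general. Constants were not optimized. We leave open the exact logarithmic factors, whether Theorem 3.2 holds in polynomial dimension, and the extension to constrained or nonlinear games.

## A PROOF OF THEOREM 3.1

For a random vector $e$ define

$$\|e\|_*=\|\mathbb Eee^\top\|_F^{1/2}=\sup_{X\succeq0,\ \|X\|_F\le1}(\mathbb Ee^\top Xe)^{1/2}.$$

This is a norm, and it equals $\|e\|$ for deterministic $e$. It satisfies $\|Me\|_*\le\|M\|\|e\|_*$ for deterministic $M$. In $\mathbb R^d$ we have $\mathbb E\|e\|^2\le\sqrt d\,\|e\|_*^2$. So it suffices to show that each cycle halves $\|y-y^*\|_*$.

### A.1 The mean field

Put $w^*=(0,y^*)$ and

$$A_i=\begin{pmatrix}0&-B_i\\B_i^\top&0\end{pmatrix},\qquad C_{ij}=\begin{pmatrix}0&0\\0&\frac12(B_i-B_j)^\top(B_i-B_j)\end{pmatrix}.$$

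Their means are $A$ and $\bar C=\mathrm{diag}(0,\mathbb E\Delta_i^\top\Delta_i)$. The linear part of (2) is

$$K_{ij}=\lambda I+\eta A_j-\eta^2A_jA_i+\gamma C_{ij}.$$

Its mean is

$$K=W+\eta A,\qquad W=\lambda I+\eta^2A^\top A+\gamma\bar C,\qquad\lambda I\preceq W\preceq3c_0I .$$

Since $A$ is skew and $\|Kv\|\le(1+\sqrt{3c_0})\|W^{1/2}v\|$,

$$K^\top K\preceq\tfrac32W,\qquad(I-K)^\top(I-K)\preceq I-\tfrac12W,\qquad\|\lambda K^{-1}\|\le1.\tag{3}$$

Assumption 2.2 gives $\Gamma(w)=\lambda(w-w')+(K-\lambda I)(w-w^*)$. The zero $w^\sharp=(u^\sharp,y^\sharp)$ of $\Gamma$ therefore satisfies $w^\sharp-w^*=\lambda K^{-1}(w'-w^*)$. Eliminating $u$ gives $y^\sharp-y^*=P(y'-y^*)$, where

$$P=\lambda\Big[\lambda I+\eta^2B^\top B+\gamma\,\mathbb E\Delta_i^\top\Delta_i+\eta^2B^\top(\lambda I+\eta^2BB^\top)^{-1}B\Big]^{-1}.$$

The last term in the bracket is at least $\eta^2\mu^2/(\lambda+\eta^2\mu^2)$. Hence $P$ is symmetric, and each of its eigenvalues $\cos\vartheta\in(0,1)$ obeys

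$$2\sin^2(\vartheta/2)=1-\cos\vartheta\ge\frac1{1+\lambda+(\lambda/\eta\mu)^2},\qquad\text{so}\qquad m\sin(\vartheta/2)\ge4.\tag{4}$$

### A.2 The noise

Let $Z=K_{ij}-K$, $\Phi(Y)=\mathbb EZYZ^\top$ and $\|X\|_W=\|W^{1/2}X\|_F$.

**Lemma A.1.** *Let $\delta=72c_0$. For $X,Y\succeq0$,*

$$\operatorname{tr}(X\Phi(Y))\le\delta\|X\|_W\|Y\|_W\qquad\text{and}\qquad\|\Phi(Y)\|_F\le\delta\|Y\|_W .$$

*Proof.* Suppose a random matrix $Z'$ has $\mathbb EZ'Z'^\top\preceq aW$ and $\mathbb EZ'^\top Z'\preceq a'W$. By Cauchy–Schwarz,

$$\mathbb E\operatorname{tr}(XZ'YZ'^\top)\le\mathbb E\big[\|Z'^\top X\|_F\|Z'Y\|_F\big]\le\sqrt{aa'}\,\|X\|_W\|Y\|_W.\tag{5}$$

Let $D_j=\begin{pmatrix}0&\Delta_j\\0&0\end{pmatrix}$ and $E_j=A_j-A=D_j^\top-D_j$. Then

$$Z=\eta D_j^\top-\eta D_j-\eta^2E_jA-\eta^2AE_i-\eta^2E_jE_i+\gamma(C_{ij}-\bar C).$$

We have $\mathbb ED_j^\top D_j=\bar C$, $\ \mathbb EE_j^\top E_j\preceq\sigma_B^2I$, $\ \eta L\le1$ and $0\preceq C_{ij}\preceq2R^2I$. These give the following values.

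| $Z'$ | $a$ | $a'$ | bound on $aa'$ |
|---|---|---|---|
| $\eta D_j$ | $\eta^2\sigma_B^2/\lambda$ | $\eta^2/\gamma$ | $c_0^2$ |
| $\eta^2E_jA$ | $\eta^2\sigma_B^2/\lambda$ | $\eta^2\sigma_B^2$ | $c_0^3$ |
| $\eta^2E_jE_i$ | $\eta^4\sigma_B^4/\lambda$ | $\eta^4\sigma_B^4/\lambda$ | $c_0^6$ |
| $\gamma(C_{ij}-\bar C)$ | $2c_0$ | $2c_0$ | $4c_0^2$ |

The other two terms are distributed as the transposes of the first two, and transposition swaps $a$ and $a'$. So each of the six terms has $\sqrt{aa'}\le2c_0$.

The left side of (5) equals $\mathbb E\|X^{1/2}Z'Y^{1/2}\|_F^2$, a squared seminorm of $Z'$. The triangle inequality gives the first claim. For the second, take $X=\Phi(Y)$ and use $\|X\|_W\le\|X\|_F$. ∎

### A.3 The inner loop

**Lemma A.2.** *For any random input $y'$,*

$$\|\mathsf{Step}(y')-y^\sharp\|_*\le\frac{\|y'-y^*\|_*}{8m^2}.$$

*Proof.* Within one of the $S$ repetitions, let $e_t=w_t-w^\sharp$, $\Sigma_t=\mathbb Ee_te_t^\top$ and $s_t=\|\Sigma_t\|_W$. Then $e_{t+1}=(I-K)e_t-Z(e_t-e_0)$, where $Z$ is centered and independent of the past. Thus

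$$\Sigma_{t+1}\preceq X+\Phi(Y),\qquad X=(I-K)\Sigma_t(I-K)^\top,\qquad Y=2(\Sigma_t+\Sigma_0).$$

By (3), $\|X\|_F^2\le\|\Sigma_t\|_F^2-s_t^2/2$ and

$$\|X\|_W\le s_t+\|W\|^{1/2}\|K\Sigma_t\|_F\le2s_t .$$

The Frobenius norm is monotone on positive semidefinite matrices, so Lemma A.1 gives

$$\begin{aligned}\|\Sigma_{t+1}\|_F^2&\le\|\Sigma_t\|_F^2-\tfrac12s_t^2+8\delta s_t(s_t+s_0)+4\delta^2(s_t+s_0)^2\\&\le\|\Sigma_t\|_F^2-0.4\,s_t^2+0.03\,s_0^2 .\end{aligned}$$

Sum over $t<N$ and use $\|\Sigma_0\|_F^2\le s_0^2/\lambda$. This yields $\frac1N\sum_{t<N}s_t^2\le s_0^2/4$. The next $\tilde w-w^\sharp$ has second moment $\frac1N\sum_{t<N}\Sigma_t$, whose $W$-norm is therefore at most $s_0/2$.

After $S$ repetitions,

$$\|\tilde w-w^\sharp\|_*^2\le\lambda^{-1/2}2^{-S}\|w'-w^\sharp\|_*^2 .$$

Finally, $\|w'-w^\sharp\|_*\le2\|y'-y^*\|_*$ by (3), and the choice of $S$ finishes the proof. ∎

### A.4 Averaging and restarting

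Let $e_k=y_k-y^*$ and write $\mathsf{Step}(y_k)-y^*=Pe_k+\xi_k$. With the Chebyshev polynomials $T_k$ and $U_k$,

$$e_k=T_k(P)e_0+U_{k-1}(P)\xi_0+2\sum_{j=1}^{k-1}U_{k-1-j}(P)\xi_j .$$

We have $\|T_k(P)\|\le1$ and $\|U_j(P)\|\le j+1$. So the error terms total at most $k^2\max_{j<k}\|\xi_j\|_*$. Lemma A.2 and induction give, for $k<m$,

$$\|e_k\|_*\le2\|e_0\|_*,\qquad\|e_k-T_k(P)e_0\|_*\le\tfrac14\|e_0\|_* .$$

By (4),

$$\Big|\frac1m\sum_{k<m}\cos k\vartheta\Big|\le\frac1{m\sin(\vartheta/2)}\le\frac14 .$$

Hence the average has error at most $\frac12\|e_0\|_*$. A cycle costs $O(nmS)=O(\mathcal N\log\mathcal N)$ queries. ∎

## B PROOFS OF THEOREMS 3.2 AND 3.3

We construct a random linear system (§B.1) and reduce any algorithm to a computation with explicit operators (§B.2, §B.3). We then show that $T$ queries cancel the noise in only about $T/n$ directions (§B.4). This bounds the pole orders of a rational function that measures the error (§B.5, §B.6).

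### B.1 The hard games

Let $T$ be four times the query budget, so $T\le\kappa^2$. Set

$$\rho=20n^{3/4},\quad b=16n,\quad\frac1\nu=\Big\lfloor\frac\kappa{56\rho}\Big\rfloor,\quad\varepsilon=\kappa^{-3},\quad h=\lceil10\log\kappa\rceil+1,\quad Q=\lceil\kappa^6\rceil .$$

Taking $C$ large makes $\kappa$ large and gives $56\rho/\kappa\le\nu\le112\rho/\kappa\le1/100$.

Let $Y=\bigoplus_{k=1}^hY_k$ and $X=\bigoplus_{k=1}^hX_k$. We call the summands *levels*, and write $v_k$ for the level-$k$ component of a vector $v$. The dimensions $d_k=\dim Y_k$ and $m_k=\dim X_k$ satisfy

$$m_h=(1+\nu)d_h,\qquad d_{k-1}=b\,m_k,\qquad m_{k-1}=4d_{k-1}\qquad(2\le k\le h).$$

The ratio $\Lambda=m_1/d_h$ does not depend on $d_h$. Let $d_h$ be the least multiple of $1/\nu$ with $d_h\ge120^2Q^8\Lambda$. All dimensions are then $\exp(O(\log^2\kappa))$.

Take independent matrices with i.i.d. standard Gaussian entries:

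- $Z_{k,0}:Y_k\to X_k$ for $1\le k\le h$;
- $Z_{k,j}:Y_{k-1}\to X_k$ for $2\le k\le h$ and $1\le j\le n$.

Let $\theta_i=e_i-(1-\varepsilon)\mathbf 1/n\in\mathbb R^n$. Define $M_i=G+N_i:Y\to X$ by

$$(Gv)_k=m_k^{-1/2}Z_{k,0}\,v_k,\qquad(N_iv)_k=\rho\,d_{k-1}^{-1/2}\sum_{j=1}^n(\theta_i)_jZ_{k,j}\,v_{k-1},\qquad(N_iv)_1=0 .$$

Fix a unit vector $y^\circ\in Y_h$. Then $M_iy^\circ=Gy^\circ$ for every $i$.

A $p\times q$ standard Gaussian matrix with $p\ge q$ has all its singular values within $\sqrt q+t$ of $\sqrt p$, except with probability $2e^{-t^2/2}$ [Davidson and Szarek, 2001]. Apply this with $t=Q$, noting that $\|\theta_i\|\le1$ and $\|\frac1n\sum_i\theta_i\|\le\varepsilon$. With probability at least $0.99$,

$$\|G\|\le3,\qquad\sigma_{\min}(G)\ge0.4\,\nu,\qquad\max_i\|N_i\|\le3\rho,\qquad\Big\|\frac1n\sum_iN_i\Big\|\le\kappa^{-2}.\tag{6}$$

With independent Haar orthogonal matrices $U$ on $X$ and $V$ on $Y$, define the game

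$$B_i=\frac8\nu\begin{pmatrix}\frac\nu4I&UM_iV^\top\\VM_i^\top U^\top&0\end{pmatrix},\qquad g_i^x=-\frac8\nu\,(UGy^\circ,0),\qquad g_i^y=0.\tag{7}$$

On the event (6), the singular values $s$ of $\frac1n\sum_iM_i$ are at least $\nu/4$. The symmetric matrix $B$ has eigenvalues $2$ and $1\pm\sqrt{1+(8s/\nu)^2}$, so $\sigma_{\min}(B)\ge1$. Also $\|B_i\|\le56\rho/\nu\le\kappa$. The game thus lies in $\mathcal G(n,\kappa)$, and it interpolates at $x^*=0$, $y^*=(0,Vy^\circ)$.

### B.2 Reduction to span procedures

A *span procedure* initially knows $Gy^\circ$ and, in each of $X$ and $Y$, a list of $T+1$ independent standard Gaussian *seeds*. At each of $T$ steps it applies some $M_i$ or $M_i^\top$ to a linear combination of known vectors, and the result becomes known. It outputs a linear combination $\hat y\in Y$ of known vectors. Its choices may depend on everything it has seen and on independent randomness.

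**Lemma B.1.** *Any algorithm making $T/4$ queries to (7) can be coupled with a span procedure so that the $Y$-block of its estimate of $y^*$ equals $V\hat y$.*

*Proof.* Each query requires four products. Sample $V$ lazily. If $V$ has been revealed on a subspace $\mathcal K$, it is a uniformly random isometry from $\mathcal K^\perp$ to $(V\mathcal K)^\perp$.

To apply $V^\top$ to a query or to the output, send its normalized component outside $V\mathcal K$ to the normalized projection of an unused seed onto $\mathcal K^\perp$. To apply $V$ to a product, send its normalized component outside $\mathcal K$ to an independent uniform unit vector in $(V\mathcal K)^\perp$.

Both rules have the correct conditional law, and $\mathcal K$ stays inside the span of the known vectors. Treat $U$ in the same way. ∎

### B.3 From Gaussian matrices to Fock space

A *letter* $f$ stands for one of the matrices $Z_{k,j}$, $j\ge0$, or for its transpose. Write $Z_f$ for that matrix, $d_f^+\times d_f^-$ for its size, and $\bar f$ for the transposed letter. A *word* is a composable string of letters, possibly empty.

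In each level, choose an orthonormal basis for the span of the components of the seeds and of $y^\circ$. Call its elements *roots*. Choose one root $\omega\in Y_h$ along the part of $y^\circ$ orthogonal to the seed components. The remaining part of $y^\circ$ has mean squared norm $(T+1)/d_h$. So with probability at least $0.99$,

$$\langle y^\circ,\omega\rangle\ge1/2.\tag{8}$$

Let $\mathcal F$ be the Hilbert space with orthonormal basis $(e_\pi)$, indexed by paths $\pi=f_j\cdots f_1o$ made of a word and a root $o$ at which the word starts. Each $e_\pi$ belongs to the level where its path ends. We identify $o$ with $e_o$.

The creation operator $\ell_f$ sends $e_\pi$ to $e_{f\pi}$ if this is composable, and to $0$ otherwise. Its adjoint $\ell_f^*$ is an annihilation operator. Put

$$\ell_{f_j\cdots f_1}=\ell_{f_j}\cdots\ell_{f_1},\qquad S_f=\sqrt{d_f^+}\,\ell_f+\sqrt{d_f^-}\,\ell_{\bar f}^* .$$

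The *formal run* repeats the span procedure with the same indices and coefficients, with $S_f$ in place of $Z_f$. Let $\hat y^{\mathcal F}$ be its output.

**Lemma B.2.** *With probability at least $0.99$, $\ \|\hat y-y^\circ\|\ge\frac12\|\hat y^{\mathcal F}-y^\circ\|$.*

*Proof. Step 1: the actual run is a perturbed formal run.* Split every product, including $Gy^\circ$, into products of one letter with one level component. Orthonormalize the inputs of each letter in order. Then $Z_f$ is applied to unit vectors $v$ orthogonal to the span $V_f$ of its earlier inputs. Each $v$ lies in the span $\mathcal V$ of the roots and earlier outputs. The total number of roots and products is at most $Q$.

Given the past, the unexplored block $\Pi_{V_{\bar f}}^\perp Z_f\Pi_{V_f}^\perp$ is standard Gaussian. Hence $Z_fv=\Pi_{V_{\bar f}}Z_fv+\Pi_{V_{\bar f}}^\perp\mathsf n$ for a fresh standard Gaussian vector $\mathsf n$ in the target level. Let $o_v$ be the unit vector along $\Pi_{\mathcal V}^\perp\mathsf n$, and write

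$$Z_fv=\Pi_{V_{\bar f}}Z_fv+\sqrt{d_f^+}\,o_v+\xi_v.\tag{9}$$

The part of $\xi_v$ in $\mathcal V$ has mean squared norm at most $Q$. Its part along $o_v$ has mean squared norm at most

$$\mathbb E\big(\|\Pi_{\mathcal V}^\perp\mathsf n\|^2-d_f^+\big)^2/d_f^+\le2+Q^2/d_f^+ .$$

By Markov's inequality, $\sum_v\|\xi_v\|^2\le400Q^2$ with probability at least $0.99$. Assume this from now on.

The roots and the vectors $o_v$ form an orthonormal basis of the final $\mathcal V$. Define $\iota:\mathcal V\to\mathcal F$ recursively by $\iota o=e_o$ on roots and $\iota o_v=\ell_f\iota v$. This is an isometry, because the inputs of each letter are orthonormal and different letters have orthogonal ranges.

Let $u$ range over the inputs of $\bar f$ that precede $v$. Equation (9) for $u$ gives

$$\langle u,Z_fv\rangle=\langle Z_{\bar f}u,v\rangle=\sqrt{d_f^-}\,\langle o_u,v\rangle+\langle\xi_u,v\rangle .$$

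Also $\ell_{\bar f}^*\iota v=\iota\sum_u\langle o_u,v\rangle u$. Therefore

$$\iota Z_fv-S_f\iota v=\iota\Big(\xi_v+\sum_u\langle\xi_u,v\rangle u\Big),$$

which has norm at most $40Q$. So $\iota Z_f=(S_f+E_f)\iota$ on the final $V_f$. Here $E_f$ acts between the same levels as $S_f$, and together the $E_f$ consist of at most $Q$ rank-one terms, each of norm at most $40Q$.

*Step 2: the perturbation is harmless.* On paths with at most $Q$ letters, define a linear map $\Psi$ by $\Psi e_o=e_o$ and

$$\sqrt{d_f^+}\,\Psi\ell_f=(S_f+E_f)\Psi-\sqrt{d_f^-}\,\Psi\ell_{\bar f}^*.\tag{10}$$

This says $\Psi S_f=(S_f+E_f)\Psi$. Hence $\Psi(\hat y^{\mathcal F}-y^\circ)=\iota(\hat y-y^\circ)$, and it suffices to prove $\|\Psi-I\|\le1/2$.

For a word $w=f_j\cdots f_1$, let $a_i$ be the dimension of the level reached after $i$ letters. Define the Wick operator

$$\mathsf U_w=\sum_{i=0}^j\sqrt{a_0/a_i}\;\ell_{f_j}\cdots\ell_{f_{i+1}}\,\ell_{\bar f_i}^*\cdots\ell_{\bar f_1}^* .$$

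Direct multiplication gives, on the starting level of $w$,

$$\sqrt{d_f^+}\,\mathsf U_{fw}=S_f\mathsf U_w-\sqrt{d_f^-}\,\mathbf 1[w=\bar fw']\,\mathsf U_{w'} .$$

Comparing with (10), induction on the length of $\pi$ gives

$$(\Psi-I)e_\pi=\sum_{\pi=wf\pi'}(d_f^+)^{-1/2}\,\mathsf U_wE_f\Psi e_{\pi'}.\tag{11}$$

Words of equal length have orthogonal ranges. So an operator $\sum_{w,w'}A_{ww'}\ell_w\ell_{w'}^*$, with $|w|$ and $|w'|$ fixed, has norm at most $\|A\|_F$. Applying this for each $i$ gives the Haagerup-type bound

$$\Big\|\sum_{|w|=j}t_w\mathsf U_w\Big\|\le(j+1)\sqrt\Lambda\,\Big(\sum_wt_w^2\Big)^{1/2}.$$

Now apply (11) to a unit vector $x$. A rank-one term $\langle\psi,\cdot\rangle\phi$ of $E_f$ and a length $j<Q$ contribute

$$(d_f^+)^{-1/2}\sum_{|w|=j}t_w\mathsf U_w\phi,\qquad t_w=\langle\psi,\Psi\ell_{wf}^*x\rangle,\qquad\sum_wt_w^2\le\|\psi\|^2\|\Psi\|^2 .$$

Summing over $j$ and over the rank-one terms,

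$$\|\Psi-I\|\le40Q^4\sqrt{\Lambda/d_h}\,\|\Psi\|\le\|\Psi\|/3 .$$

The domain of $\Psi$ is finite-dimensional, so $\|\Psi\|$ is finite. It follows that $\|\Psi\|\le3/2$ and $\|\Psi-I\|\le1/2$. ∎

The remaining argument is deterministic and concerns an arbitrary formal run. From now on $M_i$ and $\hat y$ denote the formal objects.

### B.4 Few directions are free of noise

We use the distance formula of Arveson [1975] in finite dimension. Let $\mathcal Q_1\subset\dots\subset\mathcal Q_T$ and $H_1\subset\dots\subset H_T\subset H$ be Euclidean spaces, and let $\mathcal L_0:\mathcal Q_T\to H$ be linear. Then

$$\min\big\{\|\mathcal L_0-\mathcal X\|:\ \mathcal X\mathcal Q_t\subset H_t\text{ for all }t\big\}=\max_t\big\|\Pi_{H_t}^\perp\mathcal L_0|_{\mathcal Q_t}\big\| .$$

**Lemma B.3.** *Given vectors $v^1,\dots,v^T$ and indices $i_1,\dots,i_T$, put $\chi_t=\theta_{i_t}\otimes v^t$. There are nested subspaces $H_t\subset\operatorname{span}(v^1,\dots,v^t)$ and a linear map $\mathcal L$ on $\operatorname{span}(\chi_1,\dots,\chi_T)$ such that*

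$$\mathcal L\chi_t-v^t\in H_t,\qquad\|\mathcal L\|\le\sqrt n,\qquad\dim H_T\le5\,(T/n)\log(1/\varepsilon).$$

*Proof.* Let $\mathcal Q_t=\operatorname{span}(\chi_1,\dots,\chi_t)$. The map $\mathcal L_0=\varepsilon^{-1}\mathbf 1^\top\otimes I$ on $\mathcal Q_T$ sends $\chi_t$ to $v^t$.

Let $V_i=\operatorname{span}\{v^t:i_t=i\}$. Elements of $\mathcal Q_T$ have the form $\chi=\sum_i\theta_i\otimes u_i$ with $u_i\in V_i$, and

$$\mathcal L_0\chi=\sum_iu_i,\qquad\|\chi\|^2=\sum_i\|u_i\|^2-\frac{1-\varepsilon^2}n\Big\|\sum_iu_i\Big\|^2 .$$

The summation map on $\bigoplus_iV_i$ has squared singular values $n\lambda_j$, where $\lambda_j\in[0,1]$ and $\sum_jn\lambda_j=\sum_i\dim V_i\le T$. So $\mathcal L_0$ has squared singular values $s_j^2=n\lambda_j/(1-(1-\varepsilon^2)\lambda_j)$. By convexity of $-\log(1-(1-\varepsilon^2)\lambda)$ on $[0,1]$,

$$\sum_j\log\Big(1+\frac{s_j^2}n\Big)=\sum_j\log\frac{1+\varepsilon^2\lambda_j}{1-(1-\varepsilon^2)\lambda_j}\le\frac Tn\big(1+2\log(1/\varepsilon)\big).\tag{12}$$

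Build the subspaces greedily, starting from $H=0$. At time $t$, while some unit $\chi\in\mathcal Q_t$ has $\|\Pi_H^\perp\mathcal L_0\chi\|>\sqrt n$, add $\mathcal L_0\chi$ to $H$. Call the result $H_t$.

If $D\ge1$ vectors are added in total, they span a volume exceeding $n^{D/2}$. So the $D$ largest $s_j$ have product exceeding $n^{D/2}$. Since $1+s_j^2/n\ge2s_j/\sqrt n$, the left side of (12) is at least $D\log2$. This proves the dimension bound. Arveson's formula now supplies $\mathcal L=\mathcal L_0-\mathcal X$. ∎

For each $2\le k\le h$, apply the lemma twice:

- to the level-$(k-1)$ components of the inputs of the $M_i$, giving $\mathcal L_k$;
- to the level-$k$ components of the inputs of the $M_i^\top$, giving $\bar{\mathcal L}_k$.

Use $v^t=0$ at steps of the other type. Call the resulting subspaces *heavy*, and let $D_t$ be their total dimension at time $t$, with $D_0=0$. Then

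$$D_T\le30\,h\,(T/n)\log\kappa.\tag{13}$$

### B.5 A family of test functionals

Let $\mathsf g_k$ and $\bar{\mathsf g}_k$ be the creation operators of $Z_{k,0}$ and its transpose. For the letter $f$ of $Z_{k,j}$, $j\ge1$, put

$$\mathsf z_k(e_j\otimes v)=\ell_fv,\qquad\bar{\mathsf z}_k(e_j\otimes x)=\ell_{\bar f}x,\qquad\mathsf t(e_j\otimes x)=\ell_f^*x .$$

On their source levels, the maps $\mathsf g_k,\bar{\mathsf g}_k,\mathsf z_k,\bar{\mathsf z}_k$ are isometries with mutually orthogonal ranges. Also $\|\mathsf t\|\le\sqrt n$. Omitting terms whose level is out of range, we have

$$\begin{aligned}(M_iv)_k&=\mathsf g_kv_k+\rho b^{-1/2}\,\mathsf z_k(\theta_i\otimes v_{k-1})+\text{annihilation terms},\\(M_i^\top x)_k&=\sqrt{d_k/m_k}\;\bar{\mathsf g}_kx_k+\mathsf g_k^*x_k+\rho\,(\bar{\mathsf z}_{k+1}+b^{-1/2}\mathsf t)(\theta_i\otimes x_{k+1}).\end{aligned}\tag{14}$$

Let $\mathcal H_t$ be the span of the roots, of $\mathsf g_hy^\circ$, and of the individual creation terms of (14) arising in the first $t$ steps. It is closed under level projections and annihilation operators. It contains every vector known after step $t$.

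For a complex parameter $\zeta$, put

$$s_k=\frac1{4\big(1+(5/4)^{h-k}\zeta\big)},\qquad q_h=s_h,\qquad q_k=1+s_k,\quad p_k=\tfrac54-s_{k+1}\quad(k<h).$$

Define complex-valued linear functionals $\alpha,\beta$ on $\mathcal H_T$. Here $\alpha$ vanishes on the $Y$-levels and $\beta$ vanishes on the $X$-levels. Set $\beta(\omega)=1$, let all other values on roots be zero, and impose

$$\begin{aligned}&\text{(R1)}&\alpha(\mathsf g_kv)&=q_k\,\beta(v),\\&\text{(R2)}&\rho b^{-1/2}\,\alpha(\mathsf z_k\chi)&=\beta(\mathcal L_k\chi),\\&\text{(R3)}&\sqrt{d_k/m_k}\;\beta(\bar{\mathsf g}_kx)&=\alpha(x)-\beta(\mathsf g_k^*x),\\&\text{(R4)}&\rho\,\beta(\bar{\mathsf z}_{k+1}\chi)&=p_k\,\alpha(\bar{\mathcal L}_{k+1}\chi)-\rho b^{-1/2}\beta(\mathsf t\chi).\end{aligned}$$

The creation maps are injective with orthogonal ranges, and each rule is linear in its argument. At step $t$ the right sides involve only vectors of $\mathcal H_{t-1}$. So the rules define $\alpha$ and $\beta$ consistently, by induction on $t$.

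Let $r=1/(32\nu)-1$, and note that $r\ge1/(64\nu)$.

**Lemma B.4.** *If $|\zeta-r|=r$, then the restriction of $\beta$ to level $h$ has norm at most $1/(2\sqrt\nu)$.*

*Proof.* On this circle $\operatorname{Re}\zeta\ge0$, so $|s_k|\le1/4$ and $|p_k|\le3/2$.

Let $\mathsf B_k$ be the sum of $|\beta|^2$ over an orthonormal basis of the level $Y_k$ of $\mathcal H_T$, with $\mathsf B_0=0$. Let $\mathsf A_k$ be the corresponding sum for $\alpha$ over the $\mathsf z_k$-vectors. Put $\tau=n\sqrt b/\rho^2=1/100$.

Rule (R2) gives $\mathsf A_k\le\tau\sqrt b\,\mathsf B_{k-1}$. By (R1), the right side of (R3) equals $(q_k-1)\beta(v)$ at $x=\mathsf g_kv$. It equals $\alpha(x)$ on the $\mathsf z_k$-vectors, and vanishes on roots. So the $\bar{\mathsf g}_k$-vectors contribute at most

$$\frac{m_k}{d_k}\big(|q_k-1|^2\mathsf B_k+\mathsf A_k\big)$$

to $\mathsf B_k$. By (R4), for $k<h$ the $\bar{\mathsf z}_{k+1}$-vectors contribute at most

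$$\frac{9\tau}{2\sqrt b}\big(|q_{k+1}|^2\mathsf B_{k+1}+\mathsf A_{k+1}\big)+\frac{2n}b\,\mathsf B_k .$$

For $k<h$, the total coefficient of $\mathsf B_k$ in these two bounds is at most $\frac14+\frac92\tau^2+\frac18\le\frac12$. Writing $\tilde{\mathsf B}_k=b^{(h-k)/2}\mathsf B_k$, we obtain

$$\tilde{\mathsf B}_k\le0.08\,\tilde{\mathsf B}_{k-1}+0.09\,|q_{k+1}|^2\,\tilde{\mathsf B}_{k+1}\qquad(k<h).$$

Since $|q_k|\le5/4$ for $k<h$, taking the maximum gives $\max_{k<h}\tilde{\mathsf B}_k\le|q_h|^2\mathsf B_h$. Hence $\mathsf A_h\le|q_h|^2\mathsf B_h$, and

$$\mathsf B_h\le1+(1+\nu)\big(|1-q_h|^2+|q_h|^2\big)\mathsf B_h.\tag{15}$$

On the circle, $|1+\zeta|^2=1+2(1+r)\operatorname{Re}\zeta$. Therefore

$$\operatorname{Re}q_h=\frac{1+\operatorname{Re}\zeta}{4|1+\zeta|^2}\ge\frac1{8(1+r)}=4\nu,\qquad|q_h|^2\le\tfrac14\operatorname{Re}q_h .$$

The coefficient in (15) is thus at most $(1+\nu)(1-6\nu)\le1-4\nu$, so $\mathsf B_h\le1/(4\nu)$. ∎

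### B.6 Counting poles, and the proof of Theorem 3.2

The function $s_k$ has its only pole at $\zeta_k=-(4/5)^{h-k}$. Let $\mathcal R(j,t)$ be the space of rational functions of $\zeta$ that vanish at infinity and have poles only at

- $\zeta_2,\dots,\zeta_h$, of order at most $j$;
- $\zeta_1$, of order at most $j+t$.

Let $J$ be the lower bidiagonal $h\times h$ matrix with diagonal $(q_k)$ and subdiagonal entries $1$. Let $J'$ be upper bidiagonal with diagonal entries $1$ and superdiagonal $(p_k)$. Multiplying by an entry of either matrix raises $j$ by at most one.

The parameters were chosen so that $q_kp_k=5/4$ and $q_{k+1}+p_k\in\{9/4,5/4\}$. Consequently *every entry of $JJ'$ is constant except the first diagonal entry, $q_1$*. Multiplying by $JJ'$ therefore raises only $t$, by at most one.

Write $\boldsymbol\alpha(x)=(\alpha(x_k))_{k\le h}$ and $\boldsymbol\beta(v)=(\beta(v_k))_{k\le h}$.

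**Lemma B.5.** *Let $j_t=2D_t+1$. Every linear combination $v$ of vectors known after step $t$ satisfies:*

*(a) $\alpha(\ell_w^*v_k)\in\mathcal R(j_t,t)$ for every level $k$ and every word $w$;*

*(b) $J\boldsymbol\beta(v)\in\mathcal R(j_t,t)^h$ and $\boldsymbol\beta(v)\in\mathcal R(j_t+1,t)^h$.*

*Proof.* All these quantities vanish for seeds. For $Gy^\circ=\mathsf g_hy^\circ$ the only nonzero one is $q_h\beta(y^\circ)\in\mathcal R(1,0)$. This settles $t=0$.

Assume the claim before step $t$. Each heavy subspace at time $t$ has a basis of vectors that entered at steps $s\le t$. Such a vector is a level component of a combination known after step $s-1$, and $j_{s-1}\le j_t-2$. So on heavy vectors,

$$\alpha\in\mathcal R(j_t-2,t),\qquad\beta\in\mathcal R(j_t-1,t).\tag{16}$$

If $w$ is nonempty, $\ell_w^*S_f$ is a constant linear combination of operators $\ell_{w'}^*$. Thus (a) for nonempty words passes from the input of step $t$ to its output. It remains to check the empty word and (b).

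Suppose the step computes $M_iv$. By (14), (R1), (R2) and Lemma B.3,

$$\boldsymbol\alpha(M_iv)=J\boldsymbol\beta(v)+(\text{values of }\beta\text{ on heavy vectors})+(\text{values of }\alpha\text{ on annihilation terms}).$$

The three terms have entries in $\mathcal R(j_t,t)$, by (b), (16) and (a) respectively.

Suppose the step computes $M_i^\top x$. By (14), (R3), (R4) and Lemma B.3,

$$\boldsymbol\beta(M_i^\top x)=J'\boldsymbol\alpha(x)+\mathbf e,$$

where $\mathbf e_h=0$ and, for $k<h$, $\mathbf e_k$ is $p_k$ times a value of $\alpha$ on a heavy vector. By (16), $\mathbf e\in\mathcal R(j_t-1,t)^h$. This gives the second part of (b). Multiplying by $J$ gives $JJ'\boldsymbol\alpha(x)+J\mathbf e\in\mathcal R(j_t,t)^h$, which is the first part. ∎

**Proof of Theorem 3.2.** Work on the events (6), (8) and that of Lemma B.2. Let $f(\zeta)=\beta(y^\circ-\hat y_h)$.

By Lemma B.5, $f$ is rational, with $f(\infty)=\langle y^\circ,\omega\rangle\ge1/2$. Its pole orders $n_k$ at $\zeta_k$ satisfy

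$$\sum_kn_k|\zeta_k|\le5(2D_T+2)+T(4/5)^{h-1}\le10D_T+11 .$$

By Lemma B.4, $|f|\le\|\hat y-y^\circ\|/(2\sqrt\nu)$ on the circle $|\zeta-r|=r$.

Let $\zeta_k'=r+r^2/(\zeta_k-r)$, a point inside the circle. The factor $(\zeta-\zeta_k)/(\zeta-\zeta_k')$ has modulus $1+|\zeta_k|/r$ on the circle and equals $1$ at infinity. Multiplying $f$ by the $n_k$-th powers of these factors removes all its poles outside the circle. The maximum principle on the exterior then gives

$$\|\hat y-y^\circ\|\ge\sqrt\nu\,\exp\big(-64\nu(10D_T+11)\big).\tag{17}$$

By (13) and $\nu\le112\rho/\kappa$,

$$\nu D_T=O\Big(\frac{T\log^2\kappa}{n^{1/4}\kappa}\Big).$$

For small $c$, the right side of (17) is therefore at least $e^{-8}\sqrt\nu$. By Lemmas B.1 and B.2, the error of the algorithm is at least $e^{-8}\sqrt\nu/2\ge c\,\kappa^{-1/2}$.

The three events hold together with probability at least $0.97$. Hence some fixed game satisfying (6) makes the algorithm fail with probability at least $0.9$. ∎

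### B.7 Proof of Theorem 3.3

Use a single level, $h=1$, with $m_1=(1+\nu)d_1$. Take $\rho=\sqrt n$, and define $\nu,\varepsilon,Q,d_1$ from it as in §B.1. Let the noise act on the same level as $G$:

$$N_i=\rho\,m_1^{-1/2}\sum_{j=1}^n(\theta_i)_jZ_{1,j},\qquad Z_{1,j}:Y_1\to X_1 .$$

The dimension is polynomial in $\kappa$, and (6) still holds with probability at least $0.99$. So the game (7) lies in $\mathcal G(n,\kappa)$. It no longer interpolates, but (6) puts $y^*$ within $8\kappa^{-2}/\nu\le1/\kappa$ of $(0,Vy^\circ)$.

Lemmas B.1 and B.2 apply unchanged. Apply Lemma B.3 once, to the inputs of the $M_i$. This gives a map $\mathcal L$ and heavy subspaces of dimension $D_t\le15(T/n)\log\kappa$.

Drop the level subscripts. Keep (R1) and (R3) with $q=1/(4(1+\zeta))$, and replace the other two rules by

$$\rho\,\alpha(\mathsf z\chi)=-q\,\beta(\mathcal L\chi),\qquad\beta(\bar{\mathsf z}\chi)=0 .$$

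Then $\mathsf A_1\le|q|^2\mathsf B_1$, so (15) and Lemma B.4 hold. The rules also give

$$\begin{aligned}\alpha(M_iv)&=-q\,\beta\big(\mathcal L(\theta_i\otimes v)-v\big)+\alpha(\text{annihilation terms}),\\\beta(M_i^\top x)&=\alpha(x)+\rho\,\beta\big(\mathsf t(\theta_i\otimes x)\big).\end{aligned}$$

For each vector $v$ known after step $t$, consider the values $\alpha(\ell_w^*v)$ for all words $w$. Consider also $\beta(\ell_w^*v)$ for the empty word and for all words whose rightmost letter is not that of $Z_{1,0}$. We claim that these functions are rational, vanish at infinity, and have no pole except one of order at most $D_t+1$ at $\zeta=-1$.

Initially the only nonzero value is $q\beta(y^\circ)$. For nonempty words, the claim is inherited as in Lemma B.5, since each resulting word is empty or has the same rightmost letter. For the empty word, it follows from the two displayed identities, because $\mathcal L(\theta_i\otimes v)-v$ is heavy and $\beta$ has pole order at most $D_t$ on heavy vectors.

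Thus (17) holds again, now with $\nu D_T=O\big(T\log\kappa/(\sqrt n\,\kappa)\big)$. For small $c$ and large $C$, the error is at least $e^{-8}\sqrt\nu/2-1/\kappa\ge c\,\kappa^{-1/2}$. The same averaging over games completes the proof. ∎
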